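# A global maximum principle for fully coupled forward–backward stochastic control systems with non-convex terminal state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controlled fully coupled forward–backward stochastic differential equation (FBSDE) whose forward state must lie almost surely in a given Borel set at the terminal time. The coefficients are deterministic with bounded continuous derivatives, the gradient of the running cost has linear growth, and the diffusion coefficient is invertible in an unconstrained part of the control. The target set need not be convex or closed, the terminal data need not be continuous, and the system need not be monotone. We prove that the optimal terminal state minimizes a terminal Hamiltonian over the whole target set. This Hamiltonian contains a correction, determined by the quadratic growth of the running cost, whose coefficient cannot be lowered. The same multipliers give a Weierstrass condition for diffusion matrices whose range lies in that of the optimal one. Abnormal multipliers are absent exactly when all nearby initial states are feasible. In that case every $L^2$-local minimizer is global, provided the cost of the initial backward state is convex and the running cost is subquadratic in the diffusion variables.

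**Keywords:** Fully coupled FBSDEs; Global maximum principle; Non-convex state constraints; Normality

## 1. Introduction

The maximum principle for controlled diffusions with a non-convex control domain is due to Peng [15]. Controlled backward equations were treated by Dokuchaev and Zhou [5], and coupled forward–backward systems by Yong [17] and by Hu, Ji and Xue [7]. For almost sure constraints on the terminal state, the main tool has been the terminal perturbation method of El Karoui, Peng and Quenez [6], Ji and Zhou [12] and Ji and Peng [9]. Ji and Wei [10] applied it to fully coupled systems, and their Theorem 3.3 is our starting point. The method was later extended to delayed systems by Wen and Shi [16] and to quadratic generators by Ji and Xu [11]. Its backward formulation is also used for mean field games in [3]. By another route, Liu, Lü, Zhang and Zhang [13] derive Fritz John conditions for end-point constraints from finite codimensionality. In [10–13,16] the target set is convex, and the condition obtained at the terminal time is of first order.

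We consider the system

$$
\begin{cases}
dx(t)=b(t,x,y,z,u,v)\,dt+\sigma(t,x,y,z,u,v)\,dW(t), & x(0)=a,\\
dy(t)=-\bar g(t,x,y,z,u,v)\,dt+z(t)\,dW(t), & y(T)=h(x(T)),
\end{cases}\tag{1}
$$

with the constraint $x(T)\in K$ a.s. and the cost

$$
J=E\Big[\int_0^T\bar l(t,x,y,z,u,v)\,dt+\phi(x(T))\Big]+\gamma(y(0)).\tag{2}
$$

As in [10], the coefficients are deterministic, $b,\sigma,\bar g$ have bounded derivatives, the gradient of $\bar l$ has linear growth, and $\sigma$ is invertible in the unconstrained control $u$. Quadratic generators, as in [11], are not covered. On the other hand, $K$, $h$ and $\phi$ are merely Borel, the additional control $v$ ranges over an arbitrary Borel set, and no monotonicity is imposed.

For convex $K$ and smooth $h,\phi$, Ji and Wei show that the optimal terminal state $\xi^*$ satisfies the first-order condition on $K$ for the function

$$
k\mapsto \langle p_1(T),k\rangle+\langle p_2(T),h(k)\rangle+h_0\phi(k),
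$$

where $(p_1,p_2)$ is the adjoint process and $h_0$ is the cost multiplier. Our main result, Theorem 3.2, shows that for any Borel $K$ the state $\xi^*$ is a *global minimizer* of this function plus an explicit correction. The correction vanishes when $\bar l$ is subquadratic in $(z,u)$. The theorem also gives a Weierstrass condition along the range of the optimal diffusion matrix, and an inequality comparing the optimal control with every other control at every time. No second-order adjoint equation appears. The result contains [10, Theorem 3.3] and is strictly stronger even when $K=\mathbb R^n$. Theorem 3.3 then characterizes normality and gives conditions under which local minimizers are global.

Two obstacles arise. Convex combinations of terminal states leave $K$. If instead $\xi^*$ is replaced on an event of probability $\varepsilon$, the martingale integrands change by order $\sqrt\varepsilon$ in $L^2$, so the nonlinear coefficients contribute at the same order $\varepsilon$ as the term one wants to compute.

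We let the event depend only on the Brownian increment over an interval of length $\delta$, and send $\delta$ to zero before $\varepsilon$. In the limit a Lipschitz drift is unaffected by this fast choice, while a quadratic running cost leaves the correction mentioned above. Convexification by fast randomization is a known idea. See Bouchard, Elie and Réveillac [1] for values of scalar BSDEs with weak terminal condition, and İşeri and Zhang [8] for the convexity of set values. Here it is turned into a pointwise necessary condition for a coupled system with an exact initial constraint and a quadratic cost. The initial constraint is handled by the classical combination of separation and Brouwer's theorem. The Weierstrass condition comes from a further variation, an orthogonal transformation of the noise.

Section 2 collects preliminaries. Section 3 contains the backward formulation, the variations and the main results. Section 4 treats portfolio selection with non-concave recursive utility and linear quadratic problems, and shows that the correction is sharp.

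## 2. Preliminaries

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)_{0\le t\le T}$. All random objects below are functionals of $W$, so we take $(\Omega,P)$ to be the Wiener space. Write $E_t=E[\,\cdot\mid\mathcal F_t]$. For $\eta\in L^r$, $r=1,2$, the martingale $E_t\eta$ has a continuous version and is continuous in $L^r$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

Let $\mathcal M^2$ be the space of progressively measurable processes with $E\int_0^T|Z|^2dt<\infty$. Let $\mathcal S^2$ be the space of continuous adapted processes with $E\sup_t|X(t)|^2<\infty$. Put

$$
\|(X,Z)\|_{s,t}^2=E\Big[\sup_{s\le r\le t}|X(r)|^2+\int_s^t|Z(r)|^2dr\Big].
$$

**Lemma 2.1.** *Let $G(r,X,Z)$ be progressively measurable and uniformly Lipschitz in $(X,Z)$, with $G(\cdot,0,0)\in\mathcal M^2$, and let $\zeta\in L^2(\mathcal F_t)$. Then the BSDE $dX=-G(r,X,Z)dr+Z\,dW$, $X(t)=\zeta$, has a unique adapted solution on $[s,t]$ with finite norm. If $(\tilde X,\tilde Z)$ is adapted, has finite norm and satisfies $d\tilde X=-\tilde G\,dr+\tilde Z\,dW$ with $\tilde G\in\mathcal M^2$, then*

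$$
\|(X-\tilde X,Z-\tilde Z)\|_{s,t}^2\le C\,E\Big[|\zeta-\tilde X(t)|^2+\Big(\int_s^t|G(r,\tilde X,\tilde Z)-\tilde G|\,dr\Big)^2\Big],
$$

*where $C$ depends only on $T$ and the Lipschitz constant.*

Existence and uniqueness are proved in [14]. The estimate is [2, Proposition 3.2] applied to the difference.

**Lemma 2.2.** *Let $S\subset\mathbb R^n$ be compact and convex, and contain the closed ball of radius $r$ about $c_0$. If $\Gamma:S\to\mathbb R^n$ is continuous and $|\Gamma(c)-c|\le r$ on $S$, then $c_0\in\Gamma(S)$.*

This is Brouwer's theorem for the map $c\mapsto c_0+c-\Gamma(c)$.

## 3. Stochastic optimization problem

### 3.1. Problem formulation

In (1), $x\in\mathbb R^n$, $y\in\mathbb R^m$, $z\in\mathbb R^{m\times d}$, $u\in\mathbb R^{n\times d}$ and $v\in V$, where $V$ is a subset of a Euclidean space. The case $m=0$ is allowed. We assume the following throughout.

**(H₁)** The functions $b,\sigma,\bar g,\bar l$ are deterministic, continuous in all arguments, and continuously differentiable in $\vartheta=(x,y,z,u)$. For $\psi=b,\sigma,\bar g$,

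$$
|\nabla_\vartheta\psi|\le C,\qquad |\psi(t,0,v)|\le C(1+|v|),
$$

and

$$
|\nabla_\vartheta\bar l|\le C(1+|\vartheta|+|v|),\qquad |\bar l(t,0,v)|\le C(1+|v|^2).
$$

**(H₂)** For some $\alpha>0$ and all arguments, $|\sigma(t,x,y,z,u_1,v)-\sigma(t,x,y,z,u_2,v)|\ge\alpha|u_1-u_2|$.

**(H₃)** The sets $K\subset\mathbb R^n$ and $V$ are non-empty and Borel. The maps $h:K\to\mathbb R^m$ and $\phi:K\to\mathbb R$ are Borel, and $\gamma\in C^1(\mathbb R^m)$.

When $V$ is a single point, (H₁) and (H₂) follow from hypotheses (H₃) and (H₄) of [10].

**Problem A.** Minimize (2) over all solutions $(x,y,z,u,v)$ of (1) such that $x,y\in\mathcal S^2$, $z,u,v\in\mathcal M^2$, $v$ takes values in $V$, $x(T)\in K$ a.s., and $\phi(x(T))\in L^1$.

Unique solvability of (1) for each control is not required. When it holds, Problem A is the usual minimization over controls.

### 3.2. Backward formulation

We use the reduction of [10,12]. By (H₂), the map $u\mapsto\sigma$ is injective with closed range. Its derivative has an inverse bounded by $1/\alpha$, so the range is also open. Hence there is a global inverse $u=\hat\sigma(t,x,y,z,q,v)$. By the implicit function theorem, $\hat\sigma$ is $C^1$ in $(x,y,z,q)$ with bounded derivatives. It is jointly continuous and of linear growth, since for every $u$

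$$
|\hat\sigma(t,x,y,z,q,v)-u|\le\alpha^{-1}|q-\sigma(t,x,y,z,u,v)|.
$$

Let $N=n+m$, $X=(x,y)\in\mathbb R^N$ and $Z=(q,z)\in\mathbb R^{N\times d}$. Define $F(t,X,Z,v)$ and $l(t,X,Z,v)$ by substituting $u=\hat\sigma$ in $(-b,\bar g)$ and in $\bar l$. These functions are continuous and $C^1$ in $(X,Z)$. With $\nabla=\nabla_{(X,Z)}$, they satisfy

$$
\begin{aligned}
&|\nabla F|\le C,\qquad |F|+|\nabla l|\le C(1+|X|+|Z|+|v|),\\
&|l|\le C_0(1+|X|^2+|Z|^2+|v|^2).
\end{aligned}\tag{3}
$$

The constant $C_0$ is fixed from now on.

Let $\mathcal W$ be the set of pairs $w=(\xi,v)$ such that $\xi$ is $\mathcal F_T$-measurable and $K$-valued, $\xi,h(\xi)\in L^2$, $\phi(\xi)\in L^1$, and $v\in\mathcal M^2$ is $V$-valued. For $w\in\mathcal W$, let $(X^w,Z^w)$, with $X^w=(x^w,y^w)$, solve

$$
dX=-F(t,X,Z,v)\,dt+Z\,dW,\qquad X(T)=(\xi,h(\xi)).\tag{4}
$$

Put

$$
L_t(w)=E_t\Big[\int_t^Tl(s,X^w,Z^w,v)\,ds+\phi(\xi)\Big],\qquad J(w)=L_0(w)+\gamma(y^w(0)),
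$$

taking the continuous version of $L_t(w)$. Call $w$ *feasible* if $x^w(0)=a$. The substitution $q=\sigma$ is a cost-preserving bijection between the solutions allowed in Problem A and the feasible controls. Thus Problem A becomes:

**Problem B.** Minimize $J(w)$ over the feasible $w\in\mathcal W$.

A feasible control is *locally optimal* if it minimizes $J$ among the feasible controls in some ball about it for the distance

$$
\rho(w,w')^2=E|\xi-\xi'|^2+E|h(\xi)-h(\xi')|^2+E\int_0^T|v-v'|^2dt.
$$

For a reference control $w^*=(\xi^*,v^*)$ we write $X^*=X^{w^*}$, $l^*(t)=l(t,X^*(t),Z^*(t),v^*(t))$, and so on.

We will use the following *pasting property*. Let $(A_j)$ be a finite $\mathcal F_t$-measurable partition. Suppose that $w=w_j$ on $A_j$ from time $t$ on, meaning that $\xi=\xi_j$ on $A_j$ and $v=v_j$ on $(t,T]\times A_j$. Then uniqueness for (4) gives

$$
(X^w,Z^w)=\sum_j1_{A_j}(X^{w_j},Z^{w_j})\ \text{ on }[t,T],\qquad L_t(w)=\sum_j1_{A_j}L_t(w_j).
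$$

Finally we define the correction term. For $\eta\in\mathbb R^N$, $\nu\in V$, a unit vector $e\in\mathbb R^d$ and $j\ge1$, set

$$
\Lambda_t^{\nu,e,j}(\eta)=\sup\big\{r^{-2}\,l(s,0,r\eta e^\top,\nu):\ r\ge j,\ s\in[0,T],\ |s-t|\le 1/j\big\},
$$

$$
\Lambda_t^{\nu,e}=\lim_{j\to\infty}\Lambda_t^{\nu,e,j},\qquad \Lambda_t=\inf_{\nu\in V,\ |e|=1}\Lambda_t^{\nu,e}.\tag{5}
$$

By (3), $\Lambda_t^{\nu,e,j}$ is continuous in $\eta$ and bounded in absolute value by $C_\nu(1+|\eta|^2)$. Also by (3), both $\Lambda=\Lambda_t^{\nu,e}$ and $\Lambda=\Lambda_t$ satisfy

$$
|\Lambda(\eta)|\le C_0|\eta|^2,\qquad |\Lambda(\eta)-\Lambda(\eta')|\le C(|\eta|+|\eta'|)|\eta-\eta'|,\tag{6}
$$

with constants independent of $t,\nu,e$. Since $\Lambda_{t'}^{\nu,e}\le\Lambda_t^{\nu,e,j}$ for $|t'-t|<1/j$, the map $(t,\eta)\mapsto\Lambda_t(\eta)$ is upper semicontinuous.

If $l(t,0,Z,\nu)=o(|Z|^2)$ uniformly in $t$ for each $\nu$, then $\Lambda_t=0$. If $l$ is the sum of such a function and $\langle Q(t)Z,Z\rangle$ with $Q$ continuous, then $\Lambda_t(\eta)=\langle Q(t)\eta,\eta\rangle$.

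### 3.3. Variations of the control

We construct three variations, all of which keep the terminal state in $K$. Let $\Phi$ be the standard normal distribution function. The first variation chooses among finitely many controls just after time zero.

**Lemma 3.1.** *Let $w_0,\dots,w_r\in\mathcal W$ and $X_j=X^{w_j}$. For each probability vector $\theta=(\theta_0,\dots,\theta_r)$ and each $\delta\in(0,T)$ there is $w_{\theta,\delta}\in\mathcal W$ such that $\theta\mapsto X^{w_{\theta,\delta}}(0)$ is continuous and, uniformly in $\theta$ as $\delta\to0$,*

$$
\begin{aligned}
X^{w_{\theta,\delta}}(0)&=\sum_j\theta_jX_j(0)+o(1),\\
L_0(w_{\theta,\delta})&\le\sum_j\theta_j\big[L_0(w_j)+C_0|X_j(0)-X_0(0)|^2\big]+o(1),\\
\rho(w_{\theta,\delta},w_0)^2&\le\sum_j\theta_j\,\rho(w_j,w_0)^2+o(1).
\end{aligned}
$$

**Proof.** Let $A_j=\{\sum_{i<j}\theta_i\le\Phi(W^1(\delta)/\sqrt\delta)<\sum_{i\le j}\theta_i\}$, so that $P(A_j)=\theta_j$. Let $w_{\theta,\delta}$ equal $w_j$ on $A_j$ from time $\delta$ on, and use $v_0$ on $[0,\delta]$. Denote its state by $(X,Z)$. By pasting, $X(\delta)=\sum_j1_{A_j}X_j(\delta)$. This is $L^2$-continuous in $\theta$, so $X(0)$ is continuous in $\theta$ by Lemma 2.1.

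Put $\bar X=\sum_j\theta_jX_j(0)$ and consider the bounded martingale

$$
\tilde X(s)=\sum_j(E_s1_{A_j})X_j(0)=\bar X+\int_0^s\tilde Z\,dW.
$$

It satisfies

$$
E\int_0^\delta|\tilde Z|^2ds=\sum_j\theta_j|X_j(0)-\bar X|^2\le\sum_j\theta_j|X_j(0)-X_0(0)|^2.
$$

Lemma 2.1 with $\tilde G=0$ gives

$$
\|(X-\tilde X,Z-\tilde Z)\|_{0,\delta}^2\le C\sum_jE|X_j(\delta)-X_j(0)|^2+C\delta\,E\int_0^\delta\big(1+|\tilde X|^2+|\tilde Z|^2+|v_0|^2\big)ds.
$$

The right side tends to zero uniformly in $\theta$. This proves the first relation and, by (3),

$$
E\int_0^\delta l(s,X,Z,v_0)\,ds\le C_0\sum_j\theta_j|X_j(0)-X_0(0)|^2+o(1).
$$

For $\eta\in L^1$ and $A\in\mathcal F_\delta$ we have $|E[1_A\eta]-P(A)E\eta|\le E|E_\delta\eta-E\eta|$, which tends to zero. Taking for $\eta$ the total running and terminal cost of $w_j$ shows that the cost incurred after time $\delta$ is $\sum_j\theta_jL_0(w_j)+o(1)$. This gives the second relation. Taking for $\eta$ the random variable whose mean defines $\rho(w_j,w_0)^2$ gives the third. ∎

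The second variation switches from $w^*$ to another control at time $t$, with probability $\varepsilon$.

**Lemma 3.2.** *Let $w^*,w\in\mathcal W$, $t\in(0,T]$, $\nu\in V$, $|e|=1$ and $\varepsilon\in(0,1)$. Put $\Delta=X^w(t)-X^*(t)$ and $\Theta=L_t(w)-L_t(w^*)$. Let $(\bar X_\varepsilon,\bar Z_\varepsilon)$ solve*

$$
d\bar X_\varepsilon=-F(s,\bar X_\varepsilon,\bar Z_\varepsilon,v^*)\,ds+\bar Z_\varepsilon\,dW\ \text{ on }[0,t],\qquad \bar X_\varepsilon(t)=X^*(t)+\varepsilon\Delta.
$$

*Then there are $w_\delta\in\mathcal W$ such that $X^{w_\delta}(0)\to\bar X_\varepsilon(0)$ as $\delta\to0$, and*

$$
\limsup_{\delta\to0}L_0(w_\delta)-L_0(w^*)\le E\int_0^t\big[l(s,\bar X_\varepsilon,\bar Z_\varepsilon,v^*)-l^*\big]ds+\varepsilon E\Theta+\varepsilon(1-\varepsilon)E\Lambda_t^{\nu,e}(\Delta).
$$

**Proof.** *Step 1: construction.* Let $0<\delta<t$, choose $c$ with $\Phi(c)=1-\varepsilon$, and set

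$$
A=\{\langle e,W(t)-W(t-\delta)\rangle>c\sqrt\delta\}.
$$

Let $w_\delta$ equal $w$ on $A$ and $w^*$ on $A^c$ from time $t$ on. Put $v_\delta=v^*$ on $[0,t-\delta]$ and $v_\delta=\nu$ on $(t-\delta,t]$. By pasting, $X^{w_\delta}(t)=X^*(t)+1_A\Delta$.

Itô's formula gives $M(s):=E_s1_A=\varepsilon+\int_0^s\beta\,e^\top dW$, where

$$
\beta(s)=\frac{1}{\sqrt{t-s}}\,\Phi'\Big(\frac{\langle e,W(s)-W(t-\delta)\rangle-c\sqrt\delta}{\sqrt{t-s}}\Big)\quad\text{for }t-\delta<s<t,
$$

and $\beta=0$ otherwise. The process $\beta$ is non-negative and independent of $\mathcal F_{t-\delta}$, and $E\int_0^t\beta^2ds=\varepsilon(1-\varepsilon)$.

*Step 2: the state.* Let $\Delta_\delta=E_{t-\delta}\Delta$, which tends to $\Delta$ in $L^2$. Define

$$
\tilde X=\bar X_\varepsilon+(M-\varepsilon)\Delta_\delta,\qquad \tilde Z=\bar Z_\varepsilon+\beta\,\Delta_\delta e^\top.
$$

This pair is adapted and coincides with $(\bar X_\varepsilon,\bar Z_\varepsilon)$ before $t-\delta$. By independence, its norm is bounded uniformly in $\delta$. It satisfies $d\tilde X=-\tilde G\,ds+\tilde Z\,dW$ with $\tilde G=F(s,\bar X_\varepsilon,\bar Z_\varepsilon,v^*)$.

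The process $F(s,\tilde X,\tilde Z,v_\delta)-\tilde G$ is bounded in $\mathcal M^2$ and vanishes outside $(t-\delta,t]$. Moreover $X^{w_\delta}(t)-\tilde X(t)=(1_A-\varepsilon)(\Delta-\Delta_\delta)$. Lemma 2.1 and the Cauchy–Schwarz inequality give

$$
\|(X^{w_\delta}-\tilde X,Z^{w_\delta}-\tilde Z)\|_{0,t}^2\le C\,E|\Delta-\Delta_\delta|^2+C\delta\to0.\tag{7}
$$

In particular $X^{w_\delta}(0)\to\bar X_\varepsilon(0)$.

*Step 3: the cost up to time $t$.* By (3) and (7), replacing the state by $(\tilde X,\tilde Z)$ changes this cost by $o(1)$. On $(t-\delta,t]$,

$$
|l(s,\tilde X,\tilde Z,\nu)-l(s,0,\beta\Delta_\delta e^\top,\nu)|\le C_\nu\big(1+|\tilde X|+|\bar Z_\varepsilon|+\beta|\Delta_\delta|\big)\big(|\tilde X|+|\bar Z_\varepsilon|\big).
$$

Since $E\int_{t-\delta}^t(|\tilde X|^2+|\bar Z_\varepsilon|^2)ds\to0$, the cost up to time $t$ equals

$$
E\int_0^tl(s,\bar X_\varepsilon,\bar Z_\varepsilon,v^*)\,ds+E\int_{t-\delta}^tl(s,0,\beta\Delta_\delta e^\top,\nu)\,ds+o(1).\tag{8}
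$$

Fix $j$ and let $\delta\le1/j$. For all $r\ge0$, $\eta\in\mathbb R^N$ and $s\in[t-\delta,t]$,

$$
l(s,0,r\eta e^\top,\nu)\le r^2\Lambda_t^{\nu,e,j}(\eta)+C_{\nu,j}(1+|\eta|^2).
$$

This holds by definition when $r\ge j$, and by (3) when $r<j$. By independence, the second term of (8) is therefore at most

$$
\varepsilon(1-\varepsilon)E\Lambda_t^{\nu,e,j}(\Delta_\delta)+C_{\nu,j}\,\delta\,(1+E|\Delta|^2).
$$

Letting $\delta\to0$ and then $j\to\infty$ bounds its upper limit by $\varepsilon(1-\varepsilon)E\Lambda_t^{\nu,e}(\Delta)$.

*Step 4: the cost after time $t$.* By pasting, it equals $EL_t(w^*)+E[1_A\Theta]$. Since $A$ is independent of $\mathcal F_{t-\delta}$,

$$
|E[1_A\Theta]-\varepsilon E\Theta|\le E|\Theta-E_{t-\delta}\Theta|\to0.
$$

Adding Steps 3 and 4 finishes the proof. ∎

The third variation redistributes the noise within a short interval without changing the law of what follows.

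**Lemma 3.3.** *Let $w^*\in\mathcal W$. For almost every $t\in(0,T)$ the following holds. Let $\nu_1,\nu_2\in V$, $\lambda_1,\lambda_2>0$ and $R_1,R_2\in\mathbb R^{d\times d}$ satisfy*

$$
\lambda_1+\lambda_2=1,\qquad\lambda_1R_1R_1^\top+\lambda_2R_2R_2^\top=I.\tag{9}
$$

*Then there are $w_\varepsilon\in\mathcal W$ such that, as $\varepsilon\to0$,*

$$
\begin{aligned}
\varepsilon^{-1}\big(X^{w_\varepsilon}(t)-X^*(t)\big)&\to\sum_i\lambda_iF(t,X^*(t),Z^*(t)R_i,\nu_i)-F^*(t)&&\text{in }L^2,\\
\varepsilon^{-1}\big(L_t(w_\varepsilon)-L_t(w^*)\big)&\to\sum_i\lambda_i\,l(t,X^*(t),Z^*(t)R_i,\nu_i)-l^*(t)&&\text{in }L^1.
\end{aligned}
$$

**Proof.** By the Lebesgue differentiation theorem in $L^2(0,T;L^2(\Omega))$, almost every $t$ satisfies $Z^*(t),v^*(t)\in L^2$ and

$$
E\int_t^{t+\varepsilon}\big(|Z^*(s)-Z^*(t)|^2+|v^*(s)-v^*(t)|^2\big)ds=o(\varepsilon).\tag{10}
$$

Fix such a $t$, let $\varepsilon<T-t$, and put $U=(t,t+\varepsilon]$. Let $(R(s),\nu(s))$ equal $(R_1,\nu_1)$ on $(t,t+\lambda_1\varepsilon]$ and $(R_2,\nu_2)$ on the rest of $U$.

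*Step 1: transformation of the noise.* Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. By (9), the families $(1_Ue_i)_i$ and $(1_UR(\cdot)^\top e_i)_i$ in $L^2(0,T;\mathbb R^d)$ both have Gram matrix $\varepsilon I$. Hence some orthogonal operator $O$ maps the first family to the second and is the identity on the orthogonal complement of their joint span. It fixes the functions vanishing on $U$ and preserves the space of functions supported in $U$.

The formula $\tilde W^i(s)=\int_0^T\langle O(1_{[0,s]}e_i),dW\rangle$ defines a Brownian motion with the following properties:

- $\tilde W=W$ on $[0,t]$, and $\tilde W(t+\varepsilon)-\tilde W(t)=\int_UR\,dW$;
- $\tilde W$ and $W$ have the same increments after $t+\varepsilon$;
- $\tilde W|_{[0,s]}$ is $\mathcal F_s$-measurable for every $s\ge t+\varepsilon$.

The map $\Psi:\omega\mapsto\tilde W(\omega)$ preserves $P$ and fixes $\mathcal F_t$-measurable variables. Therefore

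$$
E_t[\eta\circ\Psi]=E_t\eta\qquad\text{for all }\eta\in L^1.\tag{11}
$$

If $\psi\in\mathcal M^2$, then $\psi\circ\Psi$ is progressively measurable on $[t+\varepsilon,T]$, and

$$
\Big(\int_{t+\varepsilon}^s\psi\,dW\Big)\circ\Psi=\int_{t+\varepsilon}^s(\psi\circ\Psi)\,dW.
$$

This identity is immediate for step processes and extends by the Itô isometry.

*Step 2: the control.* Let $\xi_\varepsilon=\xi^*\circ\Psi$. Let $v_\varepsilon$ equal $v^*$ on $[0,t]$, $\nu(\cdot)$ on $U$, and $v^*\circ\Psi$ afterwards. Then $w_\varepsilon=(\xi_\varepsilon,v_\varepsilon)$ belongs to $\mathcal W$. Since $F$ and $h$ are deterministic, its state $(X,Z)$ equals $(X^*,Z^*)\circ\Psi$ on $[t+\varepsilon,T]$. By (11),

$$
\begin{aligned}
X(t)-X^*(t)&=E_t\int_U\big[F(s,X,Z,\nu(s))-F^*(s)\big]ds,\\
L_t(w_\varepsilon)-L_t(w^*)&=E_t\int_U\big[l(s,X,Z,\nu(s))-l^*(s)\big]ds.
\end{aligned}\tag{12}
$$

*Step 3: the limit.* By (10), $X^*(t+\varepsilon)=X^*(t)+Z^*(t)(W(t+\varepsilon)-W(t))+\chi$ with $E|\chi|^2=o(\varepsilon)$. Composing with $\Psi$ gives

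$$
X(t+\varepsilon)=X^*(t)+Z^*(t)\int_UR\,dW+\chi\circ\Psi.
$$

Apply Lemma 2.1 with $\tilde X(s)=X^*(t)+Z^*(t)\int_t^sR\,dW$ and $\tilde G=0$. We obtain

$$
\|(X-\tilde X,\,Z-Z^*(t)R)\|_{t,t+\varepsilon}^2\le C\,E|\chi|^2+C\varepsilon^2=o(\varepsilon).
$$

Substitute $s=t+\varepsilon\tau$. As functions of $\tau\in(0,1)$, $R$ and $\nu$ do not depend on $\varepsilon$. In $L^2(\Omega\times(0,1))$ we then have

$$
(X,Z)\to(X^*(t),Z^*(t)R),\qquad (X^*,Z^*,v^*)\to(X^*(t),Z^*(t),v^*(t)).
$$

By continuity, (3) and Vitali's theorem, the two rescaled integrands in (12) converge in $L^2$ and in $L^1$, respectively. This gives the stated limits. ∎

### 3.4. Variational inequality

For a feasible $w^*$ and any $w\in\mathcal W$, put

$$
D(w)=L_0(w)-L_0(w^*)+\langle\gamma_y(y^*(0)),y^w(0)-y^*(0)\rangle+C_0|X^w(0)-X^*(0)|^2.
$$

**Theorem 3.1.** *Assume (H₁)–(H₃), and let $w^*$ be locally optimal for Problem B. There are $h_0\ge0$ and $h_1\in\mathbb R^n$, not both zero, such that*

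$$
\langle h_1,x^w(0)-a\rangle+h_0D(w)\ge0\qquad\text{for all }w\in\mathcal W.\tag{13}
$$

**Proof.** Let $\mathcal C\subset\mathbb R^{n+1}$ be the convex hull of the points $(x^w(0)-a,\,D(w)+s)$ with $w\in\mathcal W$ and $s\ge0$. It contains $(0,0)$ and $(0,1)$. If the origin is not interior to $\mathcal C$, a supporting hyperplane there gives (13) with $h_0\ge0$.

Suppose that the origin is interior. Then there are $\kappa>0$ and a simplex $S\subset\mathbb R^n$, with $0$ in its interior, such that $(c,-\kappa)\in\mathcal C$ for every vertex $c$ of $S$. Write these points as finite convex combinations and use barycentric coordinates. This yields $w_1,\dots,w_r\in\mathcal W$ and an affine map $c\mapsto\lambda(c)$ from $S$ to probability vectors such that

$$
\sum_j\lambda_j(c)(x^{w_j}(0)-a)=c,\qquad\sum_j\lambda_j(c)D(w_j)\le-\kappa.
$$

Apply Lemma 3.1 with $w_0=w^*$ and $\theta=(1-\varepsilon,\varepsilon\lambda(c))$, and call the resulting control $w^c$. Since $\gamma\in C^1$, we have, uniformly in $c\in S$,

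$$
\begin{aligned}
x^{w^c}(0)-a&=\varepsilon c+o_\delta(1),\\
\rho(w^c,w^*)^2&\le C\varepsilon+o_\delta(1),\\
J(w^c)-J(w^*)&\le-\kappa\varepsilon+o(\varepsilon)+o_\delta(1).
\end{aligned}
$$

Here $o(\varepsilon)$ does not depend on $\delta$, and $o_\delta(1)\to0$ as $\delta\to0$.

Fix $\varepsilon$ small and then $\delta$ small. Every $w^c$ then lies in the ball where $w^*$ is optimal, and $J(w^c)<J(w^*)$. Moreover, Lemma 2.2 applies to $\Gamma(c)=\varepsilon^{-1}(x^{w^c}(0)-a)$ with $c_0=0$. Hence some $w^c$ is feasible, a contradiction. ∎

### 3.5. Maximum principle

Given $(h_0,h_1)$, define the Hamiltonian

$$
H(t,X,Z,v,p)=\langle p,F(t,X,Z,v)\rangle+h_0\,l(t,X,Z,v).
$$

The adjoint process $p=(p_1,p_2)\in\mathbb R^n\times\mathbb R^m$ solves

$$
dp=H_X^*(t)\,dt+H_Z^*(t)\,dW,\qquad p(0)=\big(h_1,\,h_0\gamma_y(y^*(0))\big),\tag{14}
$$

where the star denotes evaluation at $(t,X^*(t),Z^*(t),v^*(t),p(t))$. This is the adjoint equation of [10]. It is linear, with bounded coefficients and free terms in $\mathcal M^2$, so it has a unique solution in $\mathcal S^2$.

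Suppose that $(X,Z)$ has finite norm and satisfies the dynamics in (4) on $[0,t]$ with control $v^*$. Itô's formula for $\langle p,X-X^*\rangle$ gives

$$
\langle p(0),X(0)-X^*(0)\rangle+h_0E\int_0^t\big[l(s,X,Z,v^*)-l^*\big]ds=E\langle p(t),X(t)-X^*(t)\rangle+E\int_0^t\mathcal E\,ds,\tag{15}
$$

where

$$
\mathcal E=H(s,X,Z,v^*,p)-H^*-\langle H_X^*,X-X^*\rangle-\langle H_Z^*,Z-Z^*\rangle.
$$

The stochastic integrals have zero mean by the Burkholder–Davis–Gundy inequality.

**Theorem 3.2.** *Assume (H₁)–(H₃), and let $w^*=(\xi^*,v^*)$ be locally optimal for Problem B. There are $h_0\ge0$ and $h_1\in\mathbb R^n$, not both zero, such that the following hold, with $p$ given by (14) and $\Lambda$ by (5).*

*(i) Almost surely, for all $k\in K$,*

$$
\begin{aligned}
&\langle p_1(T),k-\xi^*\rangle+\langle p_2(T),h(k)-h(\xi^*)\rangle+h_0\big(\phi(k)-\phi(\xi^*)\big)\\
&\qquad+h_0\Lambda_T\big(k-\xi^*,\,h(k)-h(\xi^*)\big)\ge0.
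\end{aligned}\tag{16}
$$

*(ii) For $dt\otimes dP$-almost every $(t,\omega)$, all $\nu\in V$ and all $R\in\mathbb R^{d\times d}$,*

$$
H(t,X^*(t),Z^*(t)R,\nu,p(t))-H^*(t)\ge\tfrac12\big\langle H_Z^*(t),\,Z^*(t)(RR^\top-I)\big\rangle.\tag{17}
$$

*(iii) For every $w\in\mathcal W$, almost surely, for all $t\in[0,T]$,*

$$
\langle p(t),X^w(t)-X^*(t)\rangle+h_0\big[L_t(w)-L_t(w^*)+\Lambda_t(X^w(t)-X^*(t))\big]\ge0.\tag{18}
$$

**Proof.** We show that every pair $(h_0,h_1)$ with $h_0\ge0$ that satisfies (13) also satisfies (i)–(iii). Theorem 3.1 provides a non-zero such pair. Inequality (13) can be written as

$$
\langle p(0),X^w(0)-X^*(0)\rangle+h_0\big[L_0(w)-L_0(w^*)+C_0|X^w(0)-X^*(0)|^2\big]\ge0.
$$

*Proof of (iii).* Fix $w$, $t\in(0,T]$, $\nu$ and $e$, and use the notation of Lemma 3.2. Insert $w_\delta$ in the last inequality, let $\delta\to0$, and apply (15) to $(\bar X_\varepsilon,\bar Z_\varepsilon)$. We obtain

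$$
\varepsilon E\big[\langle p(t),\Delta\rangle+h_0\Theta+h_0(1-\varepsilon)\Lambda_t^{\nu,e}(\Delta)\big]+E\int_0^t\mathcal E\,ds+h_0C_0|\bar X_\varepsilon(0)-X^*(0)|^2\ge0.\tag{19}
$$

Let $Y_\varepsilon=(\bar X_\varepsilon-X^*,\bar Z_\varepsilon-Z^*)$. Lemma 2.1 gives $\|Y_\varepsilon\|_{0,t}\le C\varepsilon$, so the last term of (19) is $O(\varepsilon^2)$. Next,

$$
\mathcal E=\int_0^1\big\langle\nabla H\big(s,(X^*,Z^*)+\tau Y_\varepsilon,v^*,p\big)-\nabla H^*(s),\,Y_\varepsilon\big\rangle\,d\tau.
$$

The difference of gradients tends to zero in measure, and it is bounded by $C(1+|p|+|X^*|+|Z^*|+|v^*|+|Y_\varepsilon|)$. By Vitali's theorem it tends to zero in $L^2(d\tau\otimes ds\otimes dP)$. Hence $E\int_0^t\mathcal E\,ds=o(\varepsilon)$. Dividing (19) by $\varepsilon$ and letting $\varepsilon\to0$ gives

$$
E\big[\langle p(t),\Delta\rangle+h_0\Theta+h_0\Lambda_t^{\nu,e}(\Delta)\big]\ge0.
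$$

For $B\in\mathcal F_t$, apply this to a control equal to $w$ on $B$ and to $w^*$ on $B^c$ from time $t$ on. Then $(\Delta,\Theta)$ is replaced by $1_B(\Delta,\Theta)$, and $\Lambda_t^{\nu,e}(0)=0$. So the expression in brackets is non-negative a.s.

For each $\eta\in\mathbb Q^N$, choose a sequence of pairs $(\nu,e)$ along which $\Lambda_t^{\nu,e}(\eta)\to\Lambda_t(\eta)$. By (6), the infimum over this countable family equals $\Lambda_t$ on all of $\mathbb R^N$. Thus (18) holds a.s. for each fixed $t>0$, and hence a.s. on a countable dense set of times. Continuity of the paths and upper semicontinuity of $\Lambda$ extend it to all $t\in[0,T]$.

*Proof of (i).* For fixed $k\in K$, (16) is (18) with $t=T$ and $w=(k,v^*)$. The set $\{(k,h(k),\phi(k)):k\in K\}$ has a countable dense subset, and the left side of (16) is a continuous function of this triple. So one null set serves for all $k$.

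*Proof of (ii).* Insert the controls $w_\varepsilon$ of Lemma 3.3 in (18) and divide by $\varepsilon$. By (6), the term containing $\Lambda_t$ tends to zero in $L^1$. For every choice of data satisfying (9) we get

$$
\sum_{i=1}^2\lambda_iH(t,X^*(t),Z^*(t)R_i,\nu_i,p(t))\ge H^*(t)\qquad dt\otimes dP\text{-a.e.}\tag{20}
$$

Take $\nu_1,\nu_2$ in a countable dense subset of $V$, a rational matrix $R_1=R$, a small rational $\lambda_1=\lambda$, and

$$
R_2=\Big(\frac{I-\lambda RR^\top}{1-\lambda}\Big)^{1/2}=I-\frac\lambda2(RR^\top-I)+O(\lambda^2).
$$

Outside one null set, (20) holds for all these choices, and by continuity for all $\nu_1,\nu_2\in V$. At such a point choose $\nu_1=\nu$ and $\nu_2=v^*(t)$, and expand in $\lambda$:

$$
\lambda\big[H(t,X^*,Z^*R,\nu,p)-H^*\big]-\frac\lambda2\langle H_Z^*,Z^*(RR^\top-I)\rangle+o(\lambda)\ge0.
$$

This gives (17) for rational $R$, and by continuity for all $R$. ∎

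The theorem of Ji and Wei is the linearization of (16).

**Corollary 3.1** (cf. [10, Theorem 3.3]). *If, in addition, $K$ is convex and $h,\phi$ are differentiable, then almost surely*

$$
\langle p_1(T)+h_x(\xi^*)^\top p_2(T)+h_0\phi_x(\xi^*),\,k-\xi^*\rangle\ge0\qquad\text{for all }k\in K.\tag{21}
$$

**Proof.** Use $\xi^*+s(k-\xi^*)$ in (16), divide by $s$, and let $s\downarrow0$. The correction is $O(s^2)$ by (6). ∎

**Remark 3.1.** Condition (16) is strictly stronger than (21), even without a constraint. Let $n=d=1$, $m=0$, $K=\mathbb R$, $dx=u\,dW$, $a=3\pi/4$ and $J=E\cos x(T)$. The control $u=0$ satisfies (21) with $(h_0,h_1)=(1,\sin a)$. It also satisfies Peng's maximum principle [15], because $\phi''(a)>0$. But (16) requires $h_1(k-a)+h_0(\cos k-\cos a)\ge0$ for all real $k$. This forces $h_1=0$ and then $h_0=0$, so Theorem 3.2 rejects this control.

**Remark 3.2.** With $R=I$, (17) is Pontryagin's minimum condition in $v$; compare [5], where the terminal value is prescribed. If $Z^*(t)$ has rank $N$, every matrix $Z$ has the form $Z^*(t)R$. Then (17) says that $(Z^*(t),v^*(t))$ minimizes

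$$
H(t,X^*,Z,\nu,p)+\tfrac12\operatorname{tr}(\Pi ZZ^\top),\qquad \Pi=-H_Z^*Z^{*\top}(Z^*Z^{*\top})^{-1},
$$

over all $(Z,\nu)$. This is the condition suggested by dynamic programming when the value function is smooth (see [18, Chapter 5]). In general, (17) concerns only matrices whose range lies in that of $Z^*(t)$.

We turn to normality. Let

$$
\mathcal X_0=\{x^w(0):w\in\mathcal W\}
$$

be the set of initial states for which the problem is feasible. By a *multiplier* we mean a non-zero pair $(h_0,h_1)$ with $h_0\ge0$ that satisfies (i)–(iii).

**Theorem 3.3.** *Assume (H₁)–(H₃), and let $w^*$ be feasible.*

*(a) The set $\mathcal X_0$ and its convex hull have the same interior. There is a multiplier with $h_0=0$ if and only if $a\notin\operatorname{int}\mathcal X_0$.*

*(b) Suppose that $a\in\operatorname{int}\mathcal X_0$, that $\gamma$ is convex, and that $\Lambda_0(0,\eta)\le0$ for all $\eta\in\mathbb R^m$. Then the following are equivalent: $w^*$ is locally optimal; $w^*$ has a multiplier with $h_0=1$; $w^*$ is globally optimal.*

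**Proof.** (a) Let $c_0$ be interior to $\operatorname{conv}\mathcal X_0$. Choose a simplex $S\subset\operatorname{conv}\mathcal X_0$ with $c_0$ in its interior. As in the proof of Theorem 3.1, there are controls $w_j$ and affine probability weights $\theta(c)$ with $\sum_j\theta_j(c)x^{w_j}(0)=c$ on $S$. By Lemma 3.1, the map $c\mapsto x^{w_{\theta(c),\delta}}(0)$ is continuous, and uniformly close to the identity for small $\delta$. Lemma 2.2 gives $c_0\in\mathcal X_0$, which proves the first assertion.

If $(0,h_1)$ is a multiplier, (18) at $t=0$ gives $\langle h_1,c-a\rangle\ge0$ for all $c\in\mathcal X_0$. Hence $a\notin\operatorname{int}\mathcal X_0$. Conversely, if $a\notin\operatorname{int}\mathcal X_0$, then $\operatorname{conv}\mathcal X_0$ has a supporting hyperplane at $a$. This gives a non-zero pair $(0,h_1)$ satisfying (13), which is a multiplier by the proof of Theorem 3.2.

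(b) If $w^*$ is locally optimal, Theorem 3.2 and part (a) give a multiplier with $h_0>0$, which can be scaled to $h_0=1$. Given such a multiplier and a feasible $w$, put $\eta=y^w(0)-y^*(0)$. Then (18) at $t=0$ yields

$$
J(w)-J(w^*)\ge\gamma(y^*(0)+\eta)-\gamma(y^*(0))-\langle\gamma_y(y^*(0)),\eta\rangle-\Lambda_0(0,\eta)\ge0.
$$

So $w^*$ is globally optimal, and in particular locally optimal. ∎

**Remark 3.3.** The hypothesis on $\Lambda_0$ holds if $\bar l$ is subquadratic in $(z,u)$, uniformly in $t$. It also holds if neither $\sigma$ nor $\bar l$ depends on $z$, and then $\bar l$ may be quadratic in $u$.

The hypothesis $a\in\operatorname{int}\mathcal X_0$ cannot be dropped from (b). Let $n=m=d=T=1$, $a=0$, $K=\{-1,1\}$, and

$$
b=y+1-\sqrt{1+z^2},\quad \sigma=u,\quad \bar g=\bar l=\phi=0,\quad h(x)=x,\quad\gamma(y)=y.
$$

Then $x^w(0)=E\int_0^1(\sqrt{1+z^2}-1)\,dt$, so the only feasible terminal states are $\xi\equiv1$ and $\xi\equiv-1$. The first is isolated, hence locally optimal, but it is not optimal.

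## 4. Applications

In this section $V$ is a single point.

### 4.1. Portfolio selection with non-concave recursive utility

Let $n=m=1$, and let $u(t)\in\mathbb R^{1\times d}$ be the amounts held in $d$ stocks. The volatility matrix $\Sigma(t)$ is deterministic, continuous and invertible. Wealth $x$ and recursive utility $y$ satisfy

$$
\begin{cases}
dx=b(t,x,y,z,u)\,dt+u\,\Sigma(t)\,dW,&x(0)=a,\\
dy=-\bar g(t,x,y,z,u)\,dt+z\,dW,&y(T)=h(x(T)).
\end{cases}
$$

The functions $b$ and $\bar g$ satisfy (H₁) and need not be convex or concave. The terminal utility $h$ is Borel. The investor maximizes $y(0)$ subject to $x(T)\in K$, where $K$ is Borel, for instance finite or of the form $\{0\}\cup[k_0,\infty)$.

**Proposition 4.1.** *Suppose that the problem is feasible for some initial wealth below $a$ and for some initial wealth above $a$. Then every locally optimal terminal wealth $\xi^*$ is globally optimal. For some $h_1\in\mathbb R$, the solution of (14) with $p(0)=(h_1,-1)$ satisfies*

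$$
\xi^*\in\operatorname*{arg\,min}_{k\in K}\ \{p_1(T)k+p_2(T)h(k)\}\qquad\text{a.s.}
$$

*If $b$ does not depend on $(y,z)$, then $h(\xi^*)=\hat h(\xi^*)$ a.s., where $\hat h$ is the infimum of the affine functions that dominate $h$ on $K$.*

**Proof.** Here $\bar l=\phi=0$, $\gamma(y)=-y$ and $\Lambda=0$. By Theorem 3.3(a), $a\in\operatorname{int}\mathcal X_0$. The first two assertions follow from Theorem 3.3(b) and (16).

If $b$ does not depend on $(y,z)$, then $dp_2=p_2(\bar g_y^*\,dt+\bar g_z^*\,dW)$, so $p_2(T)<0$. With $\varrho=-p_1(T)/p_2(T)$, we get $h(k)\le h(\xi^*)+\varrho(k-\xi^*)$ for all $k\in K$. Hence $\hat h(\xi^*)=h(\xi^*)$. ∎

For example, let $K=[0,\infty)$ and $h(k)=\sqrt{(k-1)^+}$, the utility of a manager paid with a call option. Then $\hat h(k)=k/2>h(k)$ on $(0,2)$. In the last case of the proposition we conclude that $P(0<\xi^*<2)=0$. For expected utility in a linear market, such gaps are known from Carpenter [4]. The proposition shows that they persist for nonlinear wealth equations and non-concave generators.

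### 4.2. Stochastic LQ control with an arbitrary target set

In the following two classes of problems, the terminal condition (16) alone characterizes optimality when $a\in\operatorname{int}\mathcal X_0$.

**Proposition 4.2.** *Assume (H₁)–(H₃), let $\gamma$ be convex, and suppose that one of the following holds.*

*(a) $F$ is affine in $(X,Z)$, and $l=\langle Q(t)X,X\rangle$ with $Q(t)\ge0$.*

*(b) $b=\bar g=0$, $\sigma=u$, and $\bar l=\langle Q_0u,u\rangle$ for a symmetric $n\times n$ matrix $Q_0$.*

*If a feasible $\xi^*$ satisfies (16) with $h_0=1$ and some $h_1$, then it is optimal. The converse holds when $a\in\operatorname{int}\mathcal X_0$.*

**Proof.** The converse follows from Theorems 3.2 and 3.3(a). For sufficiency, let $\xi$ be feasible, with state $(X,Z)$.

(a) Here $\Lambda=0$ and $\mathcal E=\langle Q(X-X^*),X-X^*\rangle\ge0$. Convexity of $\gamma$, (15) and (16) give

$$
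J(\xi)-J(\xi^*)\ge E\big[\langle p(T),X(T)-X^*(T)\rangle+\phi(\xi)-\phi(\xi^*)\big]\ge0.
$$

(b) Here $\Lambda_T(\eta_1,\eta_2)=\langle Q_0\eta_1,\eta_1\rangle$, $p_1(T)=h_1+2Q_0(\xi^*-a)$ and $p_2\equiv\gamma_y(y^*(0))$. So (16) says that $\xi^*$ minimizes

$$
G(k)=\langle h_1,k\rangle+\langle Q_0(k-a),k-a\rangle+\langle\gamma_y(y^*(0)),h(k)\rangle+\phi(k)
$$

over $K$. Feasibility means $E\xi=a$, and the Itô isometry gives

$$
J(\xi)=E\big[\langle Q_0(\xi-a),\xi-a\rangle+\phi(\xi)\big]+\gamma(Eh(\xi)).
$$

By convexity of $\gamma$, $J(\xi)-J(\xi^*)\ge E[G(\xi)-G(\xi^*)]\ge0$. ∎

**Remark 4.1.** Theorem 3.2(i) becomes false if $\Lambda_T$ is replaced by $c\Lambda_T$ with any $c<1$. In case (b), take $n=d=1$, $m=0$, $Q_0=1$, $\phi=0$, $a=0$ and $K=\{-1,1\}$. Every feasible $\xi^*$ has cost $1$, so it is optimal, and it takes each of the values $\pm1$ with probability $1/2$. Since $p_1(T)=h_1+2h_0\xi^*$, the modified inequality at $k=-\xi^*$ reads

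$$
-2h_1\xi^*-4(1-c)h_0\ge0\qquad\text{a.s.}
$$

For $c<1$ this forces $h_0=h_1=0$.
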